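# On the Minimax Proportion of Pixels That Local Image Registration Can Recover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local image registration relies on pixels at which the image is not constant along any line. This paper determines how many of them any method can be guaranteed to register. The noise is Gaussian. The transformation moves points by at most $r\to0$, and is a translation within distance $h=O(r)$ of the pixel in question. A method may abstain, but its probability of reporting an error above $\delta=o(r)$ must vanish. The true image ranges over a shrinking neighborhood of a $C^2$ image without critical or inflection points, subject to bounds on its second derivatives and on the bending of its level curves. Let $\mu$ be the bending of the central image divided by the latter bound. In four explicit regimes, the minimax proportion of registered pixels, measured at the identity transformation, converges to the integral of $0$, $(3\mu-1)_+/2$, $(5\mu-1)_+/4$ and $\mu$, respectively. One procedure attains all four values. In the last regime $r/h$ has a limit below 2, and the constant 2 cannot be increased. For $h=r^\gamma$ with $\gamma>1$, we also construct a single $C^1$ image without degenerate pixels in which every small window is repeated within distance $r$. Its gradient has modulus of continuity $t\log^\alpha(1/t)$, and the critical exponent for such an example is $\alpha=\log5/\log\gamma$.

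**Key Words:** Abstention; Aperture problem; Banach indicatrix; Block matching; Degenerate pixels; Identifiability; Local minimax bound.

## 1 Introduction

Suppose that a hillside is photographed twice, to find out which parts of it have slipped. Neighboring parts can move differently, so the displacement at a point has to be inferred from a small window around it. If another window nearby looks the same, no displacement should be reported. A basic question about image registration (IR) is therefore how much of the image can be registered with confidence.

One obstacle is the aperture problem: a single intensity value says nothing about motion along a level curve (Horn and Schunck 1981). Building on Xing and Qiu (2011), Qiu and Xing (2013) called a pixel *degenerate* if the image is constant on a neighborhood of it or on a line segment through it. Their Theorem 3 states that matching windows of radius $h$ has error $O(h)$ at a non-degenerate pixel. It assumes, however, that all competing windows in the search region differ sufficiently from the correct one. They asked whether its conditions can be weakened, and whether consistency holds uniformly over subsets of the non-degenerate pixels. The similarity of the registered images cannot settle such questions (Rohlfing and Avants 2012).

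One group of related papers studies local precision, through gradient criteria for selecting windows (Shi and Tomasi 1994) or Cramér–Rao bounds (Robinson and Milanfar 2004). A second group rejects ambiguous matches. Manduchi and Tomasi (1999) ranked pixels by their distinctiveness. Sabater et al. (2012) controlled the number of false matches under a background model and added a self-similarity test. Nguyen et al. (2026) studied certified abstention in a discrete shift recovery problem. Our procedure belongs to this second group. To our knowledge, the largest proportion of pixels that such methods can be guaranteed to retain has not been determined before.

We find this proportion exactly, in a local asymptotic minimax sense, in four regimes. The setting is Gaussian noise, a transformation that is a translation on the window, and images close to a smooth image without critical or inflection points. The impossibility bounds hold for all methods, even those that know the moved image. The matching procedure needs no assumption that windows differ, and it is accurate at all reported pixels simultaneously. In particular, non-degeneracy is far from sufficient. When the search radius is large relative to the window, no positive proportion can be guaranteed once the level curves may bend five times as much as those of the central image.

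The proofs use several classical ideas: the two-point method (cf., Tsybakov 2009), the crossing formula of Banach (1925), and the insertion of fine oscillations as in convex integration (Gromov 1986). The argument for overlapping windows is in the spirit of results on local periods of words (Lothaire 1983).

Section 2 formulates the problem. Section 3 describes the procedure, and Section 4 states the main results. Section 5 gives an example, and Section 6 some remarks. The proofs of the theorems are in the Appendix.

## 2 The IR Problem and Twin Pixels

Let $\Omega=[0,1]^2$. The reference image $R$ and the moved image $M$ satisfy $R=M\circ\mathbf T$. At the $n^2$ pixels $z=(i/n,j/n)$, we observe

$$Z_R(z)=M(\mathbf T(z))+\varepsilon_R(z),\qquad Z_M(z)=M(z)+\varepsilon_M(z),$$

with independent $N(0,\sigma^2)$ errors and fixed $\sigma>0$. The window radius $h$, the search radius $r$ and the tolerance $\delta$ are positive and depend on $n$. We assume throughout that

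$$r\to0,\qquad h=O(r),\qquad \delta=o(r),\qquad nh\to\infty. \tag{1}$$

Let $O(z;h)$ be the closed disc with center $z$ and radius $h$. Let $\Omega_n$ be the set of pixels at distance at least $3(r+h)$ from the border. For $z\in\Omega_n$, let $\mathcal T(z)$ be the set of maps $\mathbf T:\Omega\to\Omega$ such that $|\mathbf T(x)-x|\le r$ everywhere and $\mathbf T(x)-x$ is constant on $O(z;h)$. This is the local model behind window matching. No global regularity is imposed on $\mathbf T$.

A *procedure* may use all the data. At each $z\in\Omega_n$, it either abstains or *registers* $z$ by reporting an estimate $\widehat{\mathbf T}(z)$.

**Definition 1** A procedure is *reliable* for a sequence of image classes $\mathcal M_n$ if

$$\pi_n=\sup_{z\in\Omega_n}\ \sup_{M\in\mathcal M_n}\ \sup_{\mathbf T\in\mathcal T(z)}P_{M,\mathbf T}\left(z\text{ is registered and }|\widehat{\mathbf T}(z)-\mathbf T(z)|>\delta\right)\to0 .$$

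Its *yield* is

$$\mathcal Y_n=\inf_{M\in\mathcal M_n}n^{-2}\,E_{M,\mathrm{id}}\left(\text{number of registered pixels}\right).$$

The yield is measured at the identity transformation, for which the local model holds at every pixel. Reliability prevents a procedure from simply reporting the identity.

**Definition 2** Where $\nabla M\ne0$, let $\nabla^\perp M=(-\partial_2M,\partial_1M)$ and $\mathbf n=\nabla^\perp M/|\nabla M|$. The *bending* of $M$ is $b_M=\mathbf n^\top(D^2M)\mathbf n$.

The bending equals $|\nabla M|$ times the signed curvature of the level curve. A second derivative is needed here because the first derivative in the direction $\mathbf n$ is always zero. If $M$ is $C^2$ and $b_M(z)\ne0$, then $z$ is non-degenerate.

**Definition 3** Let $v\neq0$. The point $z+v$ is a *level twin* of $z$ if $M(z+v)=M(z)$. It is a *gradient twin* if, in addition, $\nabla M(z+v)=\nabla M(z)$. It is an *exact $h$-twin* if $M(\cdot+v)=M$ on $O(z;h)$.

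**Proposition 1** *Let $M\in\mathcal M_n$, $z\in\Omega_n$ and $2\delta<|v|\le r$. Let $\Delta^2$ be the sum of $[M(x+v)-M(x)]^2$ over the pixels $x\in O(z;h)$. Then every procedure satisfies*

$$P_{M,\mathrm{id}}(z\text{ is registered})\le\pi_n+\{\pi_n\exp(\Delta^2/\sigma^2)\}^{1/2}.$$

*If $\nabla M$ has a fixed Lipschitz constant $B$, then $\Delta=O(nh^2|v|)$ for a level twin, $\Delta=O(nh^3)$ for a gradient twin, and $\Delta=0$ for an exact $h$-twin.*

To prove this, let $\mathbf T'$ be the translation by $v$ on $O(z;h)$ and the identity elsewhere. Let $A$ be the event that $z$ is registered with $|\widehat{\mathbf T}(z)-z|\le\delta$. This event is an error under $\mathbf T'$, so $P_{M,\mathbf T'}(A)\le\pi_n$. The likelihood ratio of the two models has second moment $\exp(\Delta^2/\sigma^2)$. By the Cauchy–Schwarz inequality, $P_{M,\mathrm{id}}(A)$ is at most the second term of the bound. Any other report is an error under the identity, which gives the first term. Finally, on $O(z;h)$ the difference $|M(\cdot+v)-M|$ is at most $B|v|h$ for a level twin and at most $Bh^2$ for a gradient twin. The disc contains $O(n^2h^2)$ pixels, and the proposition follows.

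## 3 Proposed Registration Method

### 3.1 Detection of the candidate matches

Fix $\epsilon\in(0,1)$ and a $C^\infty$ density $K$ supported in the unit disc. Put $h^*=\epsilon h$ and $K_*(x)=h^{*-2}K(x/h^*)$. Define

$$\widehat M(y)=n^{-2}\sum_{\text{pixels }x}Z_M(x)K_*(y-x),\qquad e_j=\frac{\log n}{nh^{1+j}},$$

and define $\widehat R$ from $Z_R$ in the same way. A pixel $y$ is a *candidate* for $z$ if $|y-z|\le r+1/n$ and

$$|D^j\widehat R(z+w)-D^j\widehat M(y+w)|\le e_j,\qquad j=0,1,2,$$

for all $w\in n^{-1}\mathbb Z^2$ with $|w|\le h-h^*$. Matrices are measured in operator norm.

### 3.2 Estimation of the mapping transformation

If the set of candidates is non-empty and has diameter at most $\delta-1/n$, we report any candidate as $\widehat{\mathbf T}(z)$. Otherwise we abstain. The procedure uses neither $\sigma$ nor any parameter of the image class defined below.

## 4 Statistical Properties and Their Optimality

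We use the following notation.

- $M_0$ is a $C^2$ function on a neighborhood of $\Omega$, and $\Lambda$ is a constant. We assume that $\nabla M_0\ne0$ and $0<|b_{M_0}|<\Lambda$ on $\Omega$, and we put $\mu=|b_{M_0}|/\Lambda$.
- $\mathcal M_n$ is the set of images $M$ on $\Omega$ such that $\nabla M$ is $B$-Lipschitz, $|b_M|\le\Lambda$ almost everywhere, and $\|M-M_0\|_\infty+\|\nabla M-\nabla M_0\|_\infty\le\sqrt r$. Here $B$ is any fixed number exceeding the constant $B_0(M_0,\Lambda)$ of Lemma 2.
- $F_q(\mu)=(q\mu-1)_+/(q-1)$ for $q\ge3$.

**Theorem 1** *Assume (1) and the conditions above, and define $Y$ in the following four cases.*

| Case | Conditions | $Y$ |
|---|---|---|
| (a) | $nh^2\delta=O(1)$ | $0$ |
| (b) | $nh^2\delta/\log n\to\infty$ and $nh^3=O(1)$ | $\int_\Omega(3\mu-1)_+/2$ |
| (c) | $nh^2\min(\delta,h)/\log n\to\infty$ and $r/h\to\infty$ | $\int_\Omega(5\mu-1)_+/4$ |
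| (d) | $nh^2\delta/\log n\to\infty$ and $r/h\to\kappa\in(0,2)$ | $\int_\Omega\mu$ |

*(i) The procedure of Section 3, with $\epsilon<1-\kappa/2$ in case (d), is reliable and satisfies $\liminf\mathcal Y_n\ge Y$. Moreover, with probability tending to one, its error is at most $\delta$ simultaneously at all registered pixels $z$ for which $\mathbf T\in\mathcal T(z)$.*

*(ii) Every reliable procedure satisfies $\limsup\mathcal Y_n\le Y$, even if it is given $M$.*

The numbers 3 and 5 count crossings. Follow the direction of the gradient along a level curve. If it turns by a net amount, then a typical intermediate direction is passed an odd number of times. In case (b), a window reveals the direction but not the sense in which it is turning, so three passages create an ambiguity. In case (c), the sense of turning is visible, and the middle one of three passages can be recognized. To hide every passage then takes three forward and two backward passages. In case (d), competing windows overlap, and a window ending at the first passage can be recognized however many passages follow.

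The images that prove part (ii) are $C^2$, and the pixels shown to be lost are non-degenerate. So the separation assumption of Qiu and Xing (2013) cannot be replaced by non-degeneracy, uniformly over $\mathcal M_n$. For their accuracy $\delta\asymp h$ and $h=o(r)$, the optimal yield tends to zero if $h=O(n^{-1/3})$, and to $\int F_5(\mu)$ if $nh^3/\log n\to\infty$. In the latter case, the same yield is available for every tolerance $\delta=o(r)$ of larger order than $\log n/(nh^2)$. This includes tolerances that are $o(h)$.

The next result shows that the constant 2 in case (d) is best possible.

**Theorem 2** *Let $M_0(z)=|z-z_0|$ with $z_0\notin\Omega$. Assume (1) and $r/h\to\kappa\in(2,\infty)$. If $\Lambda$ exceeds a constant depending only on $\kappa$ and $z_0$, then $\mathcal Y_n\to0$ for every reliable procedure.*

In cases (b)–(d) and in Theorem 2, the least favorable image changes with $n$. If the gradient is slightly less regular than Lipschitz, one image defeats all procedures at all pixels. Consider the condition

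$$|\nabla M(z)-\nabla M(z')|\le Ct\log^\alpha(1/t),\qquad t=|z-z'|\le1/2. \tag{2}$$

**Theorem 3** *Let $\gamma>1$ and $\alpha^*=\log5/\log\gamma$.*

*(i) For each $\alpha>\alpha^*$, there is a $C^1$ image $M$ on $\mathbb R^2$ that satisfies (2), has no critical point, is constant on no line segment, and has the following property. For all sufficiently small $r$, every point of $\Omega$ has an exact $r^\gamma$-twin within distance $r$. Moreover, if $h=r^\gamma$ and $\delta=O(h)$, then every procedure that is reliable for this one image satisfies*

$$\max_{z\in\Omega_n}P_{M,\mathrm{id}}(z\text{ is registered})\to0 .$$

*(ii) Let $0\le\alpha<\alpha^*$, and let $M$ be a $C^1$ image on an open set $U$ that satisfies (2) and has no critical point. Suppose that, for each compact subset of $U$ and all sufficiently small $r$, every point of the subset has an exact $r^\gamma$-twin within distance $r$. Then every point of $U$ is degenerate.*

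## 5 An Example

Let $M_0(x_1,x_2)=x_2-\log\cos x_1$. Its bending is identically 1, so $\mu=1/\Lambda$. Take $r=n^{-0.1}$, $\delta=n^{-0.15}$ and $h=n^{-s}$. Theorem 1 then covers every exponent $s$ allowed by (1), including the transition points.

Table 1: Limiting minimax yield in the example.

| Window exponent | $\Lambda=2$ | $\Lambda=4$ | $\Lambda=5$ |
|---|---|---|---|
| $0.425\le s<1$ | 0 | 0 | 0 |
| $1/3\le s<0.425$ | 1/4 | 0 | 0 |
| $0.1<s<1/3$ | 3/8 | 1/16 | 0 |
| $s=0.1$ | 1/2 | 1/4 | 1/5 |

## 6 Concluding Remarks

In the model studied here, the guaranteed performance of local registration depends on the ratio of average to maximal bending, and on whether competing windows overlap. The guidelines of Qiu and Xing (2013) allow $r/h$ to range from 1 to 25. Theorems 1 and 2 give a reason to keep it below 2, provided that the translation model is credible on windows of that size.

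The results have several limitations. Theorem 1 leaves logarithmic gaps between its regimes, and the exact yield for $2\le\kappa<\infty$ is not determined in general. Theorem 3 does not cover $\alpha=\alpha^*$. The impossibility bounds use discontinuous transformations, so they do not apply when $\mathbf T$ is known to be globally smooth. Finally, the yield is a worst-case quantity, and a particular image can be much easier to register.

## Appendix: Proofs

Constants $C$ may change from line to line. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over the images and locations under discussion. The Lebesgue measure of a set $S$ is written $|S|$.

### A.1 A counting lemma

We use three standard facts about a $C^1$ function $u$ on a compact interval. Its critical values have measure zero. For measurable $S$, we have $|u(S)|\le\int_S|u'|$. If $N(c)$ is the number of solutions of $u=c$, then $\int N(c)\,dc=\int|u'|$ (Banach 1925).

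**Lemma 1** *Let $u\in C^2[0,\rho]$ satisfy $|u'|\le L$ and $|u''|\le D$. Put $\Theta=|u(\rho)-u(0)|$, and let $\eta,d>0$. For each relation below, let $S$ be the set of $s\in[0,\rho]$ such that every $t\in[0,\rho]$ related to $s$ satisfies $|t-s|\le d$.*

*(i) For the relation $|u(t)-u(s)|\le\eta$,*
$$L|S|\ge(3\Theta-L\rho)/2-4\eta\rho/d .$$

*(ii) Let $\zeta\ge\max(4\sqrt{\eta D},4\eta/d)$. For the relation that $|u(t)-u(s)|\le\eta$ and $|u'(t)-u'(s)|\le\zeta/2$,*
$$L|S|\ge(5\Theta-L\rho)/4-\zeta\rho-2\eta .$$

*(iii) Let $H>0$. For the relation that $s,t\in[H,\rho-H]$, $|t-s|\le2H$, and $|u(t+\tau)-u(s+\tau)|\le\eta$ for all $|\tau|\le H$,*
$$L|S|\ge\Theta-\eta-\eta\rho/d-LH .$$

*Proof.* The complement of $S$ is the projection of a $\sigma$-compact set, so $S$ is measurable. We may assume that $u(\rho)>u(0)$. A regular value $c\in(u(0),u(\rho))$ has an odd number of preimages, and the signs of $u'$ at these points alternate. Let $V_j$ be the set of such values with $N(c)\le j$. For $q=3,5$, the crossing formula gives $L\rho\ge|V_{q-2}|+q(\Theta-|V_{q-2}|)$. Hence

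$$|V_{q-2}|\ge(q\Theta-L\rho)/(q-1). \tag{3}$$

(i) For $c\in V_1$, let $s(c)$ be its preimage. Then $u<c$ before $s(c)$ and $u>c$ after it. Call $c$ *late* if some $t>s(c)+d$ has $u(t)\le c+\eta$. In that case, every $c'\in V_1$ with $c'>c+\eta$ satisfies $s(c')>t>s(c)+d$. So a family of late values that are pairwise more than $\eta$ apart has at most $\rho/d$ members. By taking a maximal family, we cover all late values by intervals of total length at most $2\eta\rho/d$.

The same bound holds for the values $c$ such that some $t<s(c)-d$ has $u(t)\ge c-\eta$. All other values in $V_1$ belong to $u(S)$. Now use (3) and $|u(S)|\le L|S|$.

(ii) Remove from $V_3$ the values within $\eta$ of $u(0)$ or $u(\rho)$, and the values taken at points where $|u'|\le\zeta$. This removes measure at most $2\eta+\zeta\rho$. For a remaining $c$, let $s$ be its only preimage or the middle one of its three preimages. Then $s$ is the only preimage at which $u'$ has the sign of $u'(s)$.

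Let $t$ be related to $s$. Within distance $4\eta/\zeta$ of $t$, the derivative has that same sign, and its size is at least $\zeta/2-4\eta D/\zeta\ge\zeta/4$. Move from $t$ in the direction that brings $u$ closer to $c$. We cannot meet an end of $[0,\rho]$ first, because $u$ stays within $\eta$ of $c$. So we reach a preimage of $c$ within distance $4\eta/\zeta\le d$, and it must be $s$. Thus $c\in u(S)$, and (3) applies.

(iii) We may assume that $\Theta>\eta$. Let $f(c)$ be the first time at which $u=c$. Then

$$\int_{u(0)+\eta}^{u(\rho)}[f(c)-f(c-\eta)]\,dc\le\eta\rho ,$$

and the integrand is non-negative. So the values $c$ in this range with $f(c)-f(c-\eta)\le d$ and $f(c)\ge H$ have measure at least $\Theta-\eta-\eta\rho/d-LH$.

For such a value, put $s=f(c)-H$, and let $t$ be related to $s$. Use $\tau=H$ if $t<s$, and $\tau=H-(t-s)$ if $t\ge s$. Both choices give $u(f(c)-|t-s|)\ge c-\eta$. Hence $f(c-\eta)\le f(c)-|t-s|$, and $|t-s|\le d$. So all these values lie in $u((S+H)\cap[0,\rho])$, which has measure at most $L|S|$. ∎

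### A.2 Proof of Theorem 1(i)

*Step 1: Reliability.* Let $\bar M=K_**M$, at points farther than $h$ from the border. Then $|D^2\bar M|\le B$ and $|D^3\bar M|\le C/h$.

Let $\mathcal A$ be the event that the noise parts of $D^j\widehat M$ and $D^j\widehat R$ are at most $e_j/4$ at all pixels, for $j=0,1,2$. Their entries are centered Gaussian variables with variance $O(n^{-2}h^{-2-2j})$. Thus $P(\mathcal A^c)\le Cn^2\exp(-(\log n)^2/C)\to0$.

The function $x\mapsto M(x)D^jK_*(y-x)$ has Lipschitz constant $O(h^{-3-j})$ and support of area $O(h^2)$. Comparing its Riemann sum with its integral gives

$$E\,D^j\widehat M(y)=D^j\bar M(y)+O(n^{-1}h^{-1-j})=D^j\bar M(y)+o(e_j).$$

If $\mathbf T\in\mathcal T(z)$ and $|w|\le h-h^*$, then in the same way $E\,D^j\widehat R(z+w)=D^j\bar M(\mathbf T(z)+w)+o(e_j)$. Also, moving the argument of $D^j\bar M$ by $O(1/n)$ changes its value by $o(e_j)$.

So on $\mathcal A$, for large $n$, the pixel nearest to $\mathbf T(z)$ is a candidate. Every reported value then has error at most $\delta$. This proves both assertions about errors, and it completes case (a).

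*Step 2: A set of registered pixels.* In the other cases, $e_1=o(\delta)$, $e_0=he_1$ and $1/n=o(\delta)$. Say that $y'$ *resembles* $y$ if $|y'-y|\le r+2/n$ and

$$|D^j\bar M(y'+w)-D^j\bar M(y+w)|\le2e_j\quad\text{for } j=0,1,2\text{ and all }|w|\le h-h^*. \tag{4}$$

Put $\rho=r^{1/4}$. Let $G$ be the set of points $y$, at distance at least $\rho$ from the border, such that all points resembling $y$ lie within $\delta/3$ of $y$. It is measurable for the same reason as $S$.

Suppose that $\mathbf T=\mathrm{id}$ and that $\mathcal A$ occurs. If $z$ is the pixel nearest to some $y\in G$, then by Step 1 every candidate for $z$ resembles $y$. The candidate set is non-empty and has diameter at most $2\delta/3$, so $z$ is registered. Hence at least $n^2|G|$ pixels are registered. It remains to prove that $|G|\ge Y-o(1)$.

*Step 3: Level curves.* We have $\nabla\bar M=\nabla M_0+O(\sqrt r)=\nabla M_0+o(\rho)$. The vector $\mathbf n$ of $\bar M$ at $y$ differs by $O(h)$ from that of $M$ anywhere in $O(y;h^*)$. Since $D^2\bar M=K_**D^2M$, it follows that $|b_{\bar M}|\le L:=\Lambda+Ch$.

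Let $\Gamma(t)=\Gamma_x(t)$ solve $\Gamma'=\nabla^\perp\bar M(\Gamma)$ with $\Gamma(0)=x$. This flow preserves $\bar M$. It also preserves area, because the vector field has zero divergence. Let $\Omega'$ be the set of points at distance at least $C\rho$ from the border. We take $C$ so large that $\Gamma_x([0,\rho])$ stays at distance at least $\rho$ from the border for $x\in\Omega'$.

Fix $x\in\Omega'$, and let $u(t)$ be a continuous choice of the angle of $\nabla\bar M(\Gamma(t))$. Differentiation gives

$$u'=b_{\bar M}(\Gamma),\qquad |u'|\le L,\qquad |u''|\le C/h .$$

The angle of $\nabla M_0(\Gamma(t))$ differs from $u(t)$ by $o(\rho)$, and its derivative is $b_{M_0}(x)+o(1)$ on $[0,\rho]$. Therefore

$$\Theta=|u(\rho)-u(0)|=\rho\,[\Lambda\mu(x)+o(1)]. \tag{5}$$

*Step 4: Reduction to Lemma 1.* Let $g=|\nabla M_0(x)|$. Within distance $O(\rho)$ of $x$, we have $\nabla\bar M=\nabla M_0(x)+o(1)$. Use orthogonal axes whose second direction is that of $\nabla M_0(x)$.

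Let $y=\Gamma(s)$ with $s\in[Cr,\rho-Cr]$ for a large $C$, and let $y'$ resemble $y$. The first coordinate of $\Gamma$ moves monotonically at speed $g+o(1)$. So it equals that of $y'$ at a time $t$ with $|t-s|\le(1+o(1))r/g$. Since $\bar M(\Gamma(t))=\bar M(y)$ and $\partial_2\bar M=g+o(1)$, inequality (4) with $j=0$ gives $|y'-\Gamma(t)|\le Ce_0$.

Put $d=\delta/(4g)$. If $|t-s|\le d$, then $|y'-y|\le\delta/3$ for large $n$. Also, (4) with $j=1,2$ gives

$$|u(t)-u(s)|\le\eta:=Ce_1,\qquad |u'(t)-u'(s)|\le Ce_2 .$$

No multiple of $2\pi$ intervenes, since $u$ varies by $O(\rho)$. Note that $\eta=o(d)$ and $d=o(\rho)$.

In case (b), $t$ is related to $s$ as in Lemma 1(i).

In case (c), $e_2\to0$ and $\eta/h\to0$. So $t$ is related to $s$ as in Lemma 1(ii), for a suitable sequence $\zeta\to0$.

In case (d), choose $\epsilon'\in(\epsilon,1-\kappa/2)$ and put $H=(1-\epsilon')h/g$. For large $n$, we have $|t-s|\le2H$, and $\Gamma(s+\tau)\in O(y;h-h^*)$ whenever $|\tau|\le H$. Let

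$$X(\tau)=\Gamma(t+\tau)-\Gamma(s+\tau)-(y'-y).$$

Then $|X(0)|\le Ce_0$, and (4) gives $|X'|\le B|X|+2e_1$. By Gronwall's inequality, $|X|\le Ce_0$, and so $|X'|\le Ce_1$. But $|X'|$ is the distance between the gradients of $\bar M$ at $\Gamma(t+\tau)$ and $\Gamma(s+\tau)$. So, with a larger constant in $\eta$, $t$ is related to $s$ as in Lemma 1(iii).

In each case, we conclude that $\Gamma(s)\in G$ for all $s\in S\cap[Cr,\rho-Cr]$.

*Step 5: Averaging.* Let $F(\mu)$ be $F_3(\mu)$, $F_5(\mu)$ or $\mu$ in cases (b), (c) or (d), respectively. Lemma 1 and (5) give

$$\frac1\rho\int_0^\rho 1_G(\Gamma_x(s))\,ds\ge F(\mu(x))-o(1).$$

Integrate over $x\in\Omega'$. The flow is injective and preserves area, so the left side integrates to at most $|G|$. The right side integrates to $Y-o(1)$. ∎

### A.3 Placing twins in a given image

Fix $\Lambda'$ with $\max_\Omega|b_{M_0}|<\Lambda'<\Lambda$, and fix $\nu\in(0,1)$. Divide $\Omega$ into squares $Q$ of side $\ell=1/\lceil r^{-1/2}\rceil$, with centers $z_Q$. The *core* of $Q$ is the concentric square of side $(1-\nu)\ell$.

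In $Q$, use orthonormal coordinates $(x_1,x_2)$ centered at $z_Q$, with the second axis along $\nabla M_0(z_Q)$. Put $g=|\nabla M_0(z_Q)|$ and $a=b_{M_0}(z_Q)\ne0$. By completing a square, we can write the second-order Taylor polynomial of $M_0$ as

$$M_0(z_Q)+gx_2+\tfrac12a\xi^2+\tfrac12cg^2x_2^2,\qquad \xi=x_1+\beta x_2. \tag{6}$$

The numbers $c$ and $\beta$ are bounded in terms of $M_0$ alone. In particular, $1\le|\nabla\xi|\le C_0$ for a constant $C_0$ depending only on $M_0$.

**Lemma 2** *There is a constant $B_0(M_0,\Lambda)$ such that the following holds for $B>B_0$. For each $Q$, let $\varphi_Q:\mathbb R\to\mathbb R$ be $\Lambda'$-Lipschitz, with $\sup_\xi|\varphi_Q(\xi)-a\xi|=O(r)$ uniformly in $Q$. Then, for large $n$, there is an image $M\in\mathcal M_n$ with these properties for every $z$ in the core of any $Q$ and every $0<|p|\le r$.*

*(i) If $\varphi_Q(\xi+p)=\varphi_Q(\xi)$ at $\xi=\xi(z)$, then $z$ has a gradient twin at distance $(1+o(1))|p|$.*

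*(ii) If this equality holds whenever $|\xi-\xi(z)|\le|\nabla\xi|h$, then that twin is an exact $h$-twin.*

*Proof.* Put

$$\Phi(\xi)=\int_0^\xi\varphi_Q,\qquad W=gx_2+\Phi(\xi),\qquad M_Q=M_0(z_Q)+W+\tfrac12cW^2 .$$

Since $r=O(\ell^2)$, the function $M_Q$ differs from (6) on $Q$ by $O(\ell^3)$, and their gradients differ by $O(\ell^2)$. Hence

$$M_Q-M_0=o(\ell^2),\qquad \nabla(M_Q-M_0)=o(\ell). \tag{7}$$

Let $\mathbf e_2$ be the second coordinate vector. Almost everywhere on $Q$,

$$D^2M_Q=\varphi_Q'(\xi)\,\nabla\xi\nabla\xi^\top+cg^2\mathbf e_2\mathbf e_2^\top+O(\ell).$$

Choose a smooth function $\chi_Q$ with values in $[0,1]$ that is supported inside $Q$, equals 1 on the concentric square of side $(1-\nu/2)\ell$, and satisfies $D^j\chi_Q=O(\ell^{-j})$. Define

$$M=M_0+\sum_Q\chi_Q(M_Q-M_0).$$

By (7), $M$ is within $o(\sqrt r)$ of $M_0$ in the $C^1$ norm, and on $Q$,

$$D^2M=\chi_QD^2M_Q+(1-\chi_Q)D^2M_0+o(1).$$

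For large $n$, this is bounded by a constant $B_0$ depending only on $M_0$ and $\Lambda$, which we also take to exceed $\|D^2M_0\|_\infty$. On $Q$, the vector $\mathbf n$ of $M$ is within $O(\ell)$ of the first axis. Therefore $b_M=\chi_Q\varphi_Q'(\xi)+(1-\chi_Q)a+o(1)$, and $|b_M|\le\Lambda'+o(1)$. Thus $M\in\mathcal M_n$.

Given $z$ and $p$, define $v$ by $v_2=-[\Phi(\xi(z)+p)-\Phi(\xi(z))]/g$ and $v_1=p-\beta v_2$. Then $v_2=O(\ell|p|)$, so $|v|=(1+o(1))|p|$. Also $W(z+v)=W(z)$, and

$$\nabla W(x+v)-\nabla W(x)=[\varphi_Q(\xi(x)+p)-\varphi_Q(\xi(x))]\nabla\xi .$$

Since $h+r=o(\ell)$, we have $M=M_Q$ on $O(z;h)$ and on $O(z+v;h)$. As $M_Q$ is a function of $W$, both assertions follow. ∎

If each $\varphi_Q$ is $C^1$, then $M$ is $C^2$. If $\varphi_Q$ is constant on no interval, then $\Phi$ is affine on no interval. In that case $W$, and hence $M$, is constant on no segment in the core.

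### A.4 Proofs of Theorem 1(ii) and Theorem 2

*Case (a).* Take $M=M_0$. By following its level curve, each $z\in\Omega_n$ has a level twin at distance $3\delta$. Proposition 1 applies with $\Delta=O(1)$, and so $\mathcal Y_n\to0$.

*Cases (b)–(d).* Fix an odd $q\ge3$, and put $\lambda=r/3$. For each $Q$, let

$$\theta=F_q(|a|/\Lambda'),\qquad A=\operatorname{sign}(a)\min(\Lambda',q|a|).$$

Since $F_q(\mu)\le\mu$ on $[0,1]$, the numbers $\theta$ are bounded away from 1.

Let $\varphi_Q(0)=0$, and let $\varphi_Q'$ have period $q\lambda/(1-\theta)\asymp r$. Each period starts with a *zigzag*, consisting of $q$ intervals of length $\lambda$ on which the slopes are $A,-A,\dots,A$. On the remaining fraction $\theta$ of the period, the slope is $A$. The mean slope is $A[\theta+(1-\theta)/q]=a$. So Lemma 2 applies.

In case (b), take $q=3$. Each $\xi$ in a zigzag has a partner $\xi+p$ with the same value of $\varphi_Q$ and $\lambda\le|p|\le2\lambda$. On the first and third intervals, take $p=2\lambda$ and $p=-2\lambda$, respectively. On the middle interval, reflect $\xi$ in the farther endpoint. The corresponding core pixels have gradient twins, for which $\Delta=O(nh^3)=O(1)$.

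In case (c), take $q=5$. In case (d), take $q$ large. In both cases, $q\lambda\ge4\lambda+2C_0h$ for large $n$. Within a zigzag, $\varphi_Q$ has period $2\lambda$. If $\xi$ lies in a zigzag at distance at least $C_0h$ from its ends, then so does one of $\xi\pm2\lambda$. The corresponding core pixels have exact $h$-twins.

All these twins lie at distances in $(2\delta,r]$ for large $n$. By Proposition 1, each of these pixels is registered with probability $o(1)$. The argument involves only one image $M$, so knowledge of $M$ does not help.

The values of $\xi$ just treated make up a fraction at least $1-\theta-2C_0h/(q\lambda)$ of each period. The corresponding fraction of the pixels in a core differs from this by $O(r/\ell)+O(1/(nr))=o(1)$. The cores cover area at least $1-2\nu$. Summing over $Q$ gives

$$\mathcal Y_n\le\int_\Omega F_q(|b_{M_0}|/\Lambda')+\frac{6C_0h}{qr}+2\nu+o(1).$$

In case (c), $h/r\to0$ by assumption. The same holds in case (b), whose conditions force $h=o(\delta)$. Take the upper limit in $n$, and then let $\nu\to0$ and $\Lambda'\to\Lambda$. In case (d), also let $q\to\infty$. This proves Theorem 1(ii).

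To obtain $C^2$ images, convolve $\varphi_Q$ with a smooth even density that is positive exactly on an interval of length $o(r)$. The result is constant on no interval. The equalities used above survive except on a fraction $o(1)$ of each period. ∎

*Proof of Theorem 2.* For this $M_0$, we have $\beta=0$ in (6), so $|\nabla\xi|=1$. Choose an integer $m\ge3$ with $2m/(m-2)<\kappa$, and put $N=m(2m+1)$. Define $f$ on the integers by $f(i)=i/m$ for $0\le i<m$, and

$$f(i+m)-f(i)=\begin{cases}N,&\text{if }2m+1\text{ divides }i,\\0,&\text{otherwise.}\end{cases}$$

Interpolate linearly between the integers. Since $m$ and $2m+1$ are coprime, $f(x+N)=f(x)+N$. So $f(x)-x$ is bounded, and $f$ has a finite Lipschitz constant $L_m\ge1$.

We have $f(x+m)=f(x)$ unless $x$ is at distance less than 1 from $(2m+1)\mathbb Z$. Likewise, $f(x-m)=f(x)$ unless $x$ is at distance less than 1 from $m+(2m+1)\mathbb Z$. No interval of length $m-2$ meets both exceptional sets.

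Suppose that $\Lambda>\Lambda'>L_m\max_\Omega|b_{M_0}|$. Apply Lemma 2 with $\varphi_Q(\xi)=a\lambda f(\xi/\lambda)$ and $\lambda=2h/(m-2)$. Every core pixel has an exact $h$-twin at distance $(1+o(1))\,2mh/(m-2)$, which lies in $(2\delta,r]$ for large $n$. Proposition 1 gives $\limsup\mathcal Y_n\le2\nu$, and $\nu$ is arbitrary. ∎

### A.5 Proof of Theorem 3

*(i)* We iterate a zigzag, as in Bolzano's nowhere differentiable function. Choose $\gamma_1\in(1,\gamma)$ and an integer $m\ge2$ such that, with $N=5m+1$ and $L=N/(m-1)$, we have $\log L/\log\gamma_1<\alpha$. Define

$$f(x)=L\operatorname{dist}(x,2m\mathbb Z)\ \text{ on }[0,N],\qquad f(x+N)=f(x)+N .$$

Then $f$ is continuous with slopes $\pm L$, and $f(x)-x$ is bounded. The first formula also holds on $[-1,N]$. Every interval of length 1 lies in some $jN+[-1,N]$, and its shift by $2m$ or by $-2m$ lies in the same set. So on every interval of length 1, $f(\cdot+p)=f$ for $p=2m$ or for $p=-2m$.

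Put $\ell_k=N^{-\lceil\gamma_1^k\rceil}$ and $f_k(x)=\ell_kf(x/\ell_k)$. Choose $k_0$ such that $\ell_{k+1}\le\ell_k/N^2$ for $k\ge k_0$. For such $k$, let

$$\phi_k=\lim_{j\to\infty}f_k\circ f_{k+1}\circ\cdots\circ f_j,\qquad \phi=\phi_{k_0}.$$

Successive compositions differ by at most $CL^{j-k+1}\ell_{j+1}$, so the limits are uniform. Moreover,

$$|\phi_k(x)-x|\le C\ell_k,\qquad \phi=f_{k_0}\circ\cdots\circ f_k\circ\phi_{k+1}. \tag{8}$$

We draw three conclusions from (8).

First, if $\ell_{k+1}\le t<\ell_k$, then $|\phi(x+t)-\phi(x)|\le CL^kt$ and $\log(1/t)\ge\gamma_1^k$. So $\phi$ has modulus of continuity $Ct\log^\alpha(1/t)$.

Second, $\phi$ is constant on no interval. Indeed, for large $k$, the map $\phi_{k+1}$ takes a given interval onto an interval of positive length, and no $f_j$ collapses such an interval.

Third, $\phi_{k+1}$ commutes with translation by $\ell_k$, because $\ell_k$ is an integer multiple of $N\ell_j$ for every $j>k$. For large $k$, it maps $[x-\ell_k/4,x+\ell_k/4]$ into $[x-\ell_k/2,x+\ell_k/2]$. Hence $\phi(\cdot+p)=\phi$ on the first of these intervals, for one of $p=\pm2m\ell_k$.

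Let $M(x_1,x_2)=x_2+\int_0^{x_1}\phi$. It satisfies (2), has no critical point, and is constant on no segment. For $z=(x_1,x_2)\in\Omega$ and large $k$, the vector $v=(p,-\int_{x_1}^{x_1+p}\phi)$ gives an exact $(\ell_k/4)$-twin. It satisfies $\ell_k\le|v|\le C_1\ell_k$ for a constant $C_1$.

Given a small $r$, take the least $k$ with $C_1\ell_k\le r$. Then

$$\ell_k\ge\ell_{k-1}^{\gamma_1}/N\ge r^{\gamma_1}/C,$$

which is of larger order than $r^\gamma$. So the twin is an exact $r^\gamma$-twin, and $2\delta<|v|\le r$ when $\delta=O(r^\gamma)$. Proposition 1, with $\Delta=0$, gives the last assertion.

*(ii)* Fix a point of $U$, and choose the second axis along the gradient there. In a small square centered at the point, its level set is a graph $x_2=\psi(x_1)$ with $|\psi'|\le1$. The function $u=\psi'$ has modulus of continuity $\omega(t)=Ct\log^\alpha(1/t)$ for small $t$.

Let $J$ be the middle half of the base of the square. For small $r$, the translation given by an exact twin of a graph point over $J$ carries the nearby part of the graph into the same graph. So for each $x\in J$, there is a $p$ with

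$$0<|p|\le r,\qquad u(\cdot+p)=u\ \text{ on }[x-r^\gamma/2,\,x+r^\gamma/2]. \tag{9}$$

Suppose that $u$ is not constant on the interior of $J$. Define the *slope* of an interval as the absolute increment of $u$ across it, divided by its length. By subdivision, there is an $s_0>0$ such that a fixed compact subinterval of the interior of $J$ contains arbitrarily short intervals of slope at least $s_0$. Choose $\gamma_2>\gamma$ and $\tau$ with $\gamma_2^\alpha<\tau<5$.

Let $I\subset J$ have small length $\ell$ and slope $s\ge s_0$. Put $\ell'=\ell^{\gamma_2}$, define $r$ by $r^\gamma=2\ell'$, and let

$$\bar u(x)=\frac1{\ell'}\int_x^{x+\ell'}u .$$

Then $\bar u$ is $C^1$, and $|\bar u'(x)|$ is the slope of $[x,x+\ell']$. Also $\omega(r)+\omega(\ell')=o(\ell)$.

Consider a regular value of $\bar u$ on $I$ that lies between its values at the two ends and is not taken within distance $r$ of an end. It has an odd number of preimages, and the derivatives there alternate in sign. By (9), each preimage has another preimage in $I$ with the same derivative. So the number of preimages is neither 1 nor 3, and is at least 5. The crossing formula gives

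$$\ell\max_I|\bar u'|\ge5\,[s\ell-2\omega(\ell')-2\omega(r)]\ge\tau s\ell ,$$

once $\ell$ is below a threshold that does not depend on $I$ or on $s\ge s_0$. Thus some interval of length $\ell^{\gamma_2}$ starting in $I$ has slope at least $\tau s$.

Iterate this step from a sufficiently short interval of length $\ell_0$. The lengths have a small sum, so all the intervals remain in $J$. The $k$th interval has length $\ell_0^{\gamma_2^k}$ and slope at least $\tau^ks_0$. But the modulus $\omega$ bounds its slope by $C[\gamma_2^k\log(1/\ell_0)]^\alpha$. This contradicts $\gamma_2^\alpha<\tau$. So $u$ is constant on $J$, and $M$ is constant on a segment through the chosen point. ∎
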